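# COMPLEXITY REGULARIZATION WITH LOGISTIC NETWORKS: MINIMAX RATES WITHOUT LOGARITHMS, AND LOWER BOUNDS FOR ONE LAYER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Barron's complexity regularization criterion charges (1/2) log n for each parameter of a model. We ask how far the resulting rates can be improved for fully connected logistic networks, in regression with Gaussian errors and a known bound on the target. With two layers of nodes, the criterion attains the minimax rate, with no logarithmic factor, on Hölder balls in dimension d ≥ 2. When it also selects the depth, it does the same for compositions of Hölder functions. For unclipped networks with one layer and a uniform design, both conclusions fail. The logarithm is then unavoidable up to a factor log log n, and radial functions are estimated no faster than the minimax rate for arbitrary smooth functions of d variables.

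## 1. Introduction

Barron (1991) bounded the risk of a penalized estimator by an index of resolvability, which balances approximation error against description length. For parametric families he proposed to place the parameters on a grid of width about $1/\sqrt n$ and to charge $(1/2)\log n$ for each. His examples leave two questions open. The rate for smooth functions is $((\log n)/n)^{2r/(2r+d)}$, and one may ask whether the logarithm is needed. He also suggested that networks can escape the dimension when the target is a composition of functions of few variables, and one may ask which networks do so.

Logarithms can be removed by changing the penalty and the models, as in Barron, Birgé and Massart (1999). Here we keep the grid, the penalty and the logistic networks of the 1991 paper. The answers to both questions then depend on the number of layers. Errors are Gaussian throughout, and the lower bounds are for a uniform design and networks whose output is not clipped.

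EXAMPLE 1.1: SMOOTH FUNCTIONS

Let the target have Hölder smoothness $r$ in $d\ge2$ variables. With two layers we obtain risk $O(n^{-2r/(2r+d)})$. The reason is that $m$ parameters suffice for approximation error $O((m\log m)^{-r/d})$, so the network makes use of the $\log n$ that each parameter costs. With one layer, the worst-case risk is at least of order $(\log n/(n\log\log n))^{2r/(2r+d)}$.

For sigmoidal networks of a larger fixed depth, Langer (2021) obtained error $m^{-r/d}$. A logarithmic gain was found for deeper ReLU networks and $r\le1$ by Shen, Yang and Zhang (2022). Ou and Bölcskei (2024) obtained a regression rate without logarithms for Lipschitz functions and deep ReLU networks. Nagler (2026) and Li, Shen, Yang and Zhang (2026) give further sharp results for Hölder classes with other activation functions. Our construction uses only two logistic layers and covers every $r$.

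For one layer of $M$ logistic nodes, Mhaskar (1996) gives error $M^{-r/d}$, and Maiorov and Meir (2000) give the lower bound $(M\log M)^{-r/d}$, both with unrestricted weights. Mao, Siegel and Xu (2024) describe the corresponding gap for powers of the ReLU as open. We raise the logistic lower bound to $(M\log\log M)^{-r/d}$ when the outer weights are polynomially bounded. The inner weights remain arbitrary.

EXAMPLE 1.2: COMPOSITIONS

Bauer and Kohler (2019), Schmidt-Hieber (2020), and Kohler and Langer (2021) showed that multilayer networks estimate compositions at the minimax rate up to powers of $\log n$. We show that Barron's criterion attains this rate with no logarithm, and without knowledge of the structure or the smoothness. In particular, radial functions are estimated at the univariate rate $n^{-2r/(2r+1)}$.

With one layer, the worst-case risk over the same radial functions is at least of order $n^{-2r/(2r+d)}$. An explicit radial function needs description length of order at least $\varepsilon^{-d/r}$ for accuracy $\varepsilon$. This is the metric entropy of the entire $d$-variate ball.

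The radial class itself has entropy only $\varepsilon^{-1/r}$, so entropy arguments, such as those in the bit-complexity study of Mao and Xu (2026), cannot give this bound. The known exponent for radial functions is $r/(d-1)$, valid for all sums of ridge functions; see Konovalov, Leviatan and Maiorov (2008) and Chui, Lin and Zhou (2019). It gives no separation in the plane. Related lower bounds are due to Eldan and Shamir (2016) for growing dimension, Wang (2026) for ReLU networks on Besov classes, and Elbrächter and Petersen (2026) for dictionaries with a lower Riesz bound.

## 2. Target Functions and Risk

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ and $Y=f^*(X)+\xi$. The error $\xi$ is standard normal and independent of $X$. The risk of an estimator $f_n$ is
$$\text{risk}=E\int (f_n-f^*)^2\,dP_X .$$

For $r>0$, let $r'$ be the largest integer less than $r$. The Hölder ball $H(r,t,B)$ consists of the functions on $R^t$ whose partial derivatives of order at most $r'$ are bounded by $B$, and whose derivatives of order $r'$ are Hölder with exponent $r-r'$ and constant $B$.

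A *composition class* consists of the functions $g_p\circ\cdots\circ g_1$, where $g_i:R^{d_{i-1}}\to R^{d_i}$, $d_0=d$ and $d_p=1$. Each coordinate of $g_i$ is a function in $H(r_i,t_i,B_i)$ of $t_i$ of its arguments, and $B_p=B$. Put
$$r_i^*=r_i\prod_{l>i}\min(r_l,1),\qquad \phi_n=\max_i\, n^{-2r_i^*/(2r_i^*+t_i)} .$$
The *radial class* consists of the functions $g(|x-x_0|^2)$, where $g\in H(r,1,B)$ and $x_0$ is the center of the cube. By taking $r_1$ large, we see that on the cube it lies in a composition class with $\phi_n=n^{-2r/(2r+1)}$.

For uniform $X$, no estimator has worst-case risk of smaller order than $n^{-2r/(2r+d)}$ on $H(r,d,B)$ (Stone 1982). The same holds for $\phi_n$ on a composition class, provided the radii are large enough and $t_i\le\min(d_0,\dots,d_{i-1})$ (Schmidt-Hieber 2020, Theorem 3).

## 3. Lists of Networks and Their Complexities

Let $h(u)=1/(1+e^{-u})$. A node applies $h$ to an affine function of all outputs of the preceding layer, or of $x$ in the first layer. The network output is a linear combination of the nodes in the last layer, with *outer weights* $\alpha_i$. The number $m$ of parameters counts all weights and intercepts, including those equal to zero.

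Let $q=\lceil\sqrt n\,\rceil$, and require every parameter $\theta_i$ to be a multiple of $1/q$. With natural logarithms, assign the complexity
$$C_n(f)=\frac m2\log n+2\sum_{i=1}^m\log(1+|\theta_i|)+4m. \tag{1}$$
This has the form of equation (1) in Barron (1991). The sum of $(1+|\theta|)^{-2}$ over the grid is at most $5\sqrt n$, and at most $2^m$ architectures have $m$ parameters. Hence $\sum e^{-C_n(f)}\le\sum_{m\ge1}(10e^{-4})^m<1$.

Fix $b\ge B+1$ and $\lambda>1$. The lists $\Gamma_n^1$, $\Gamma_n^2$ and $\Gamma_n^\infty$ contain the networks bounded by $b$ on the cube that have one layer, two layers, and any number of layers, respectively. For a given list $\Gamma_n$, the estimator $f_n$ minimizes
$$\frac1{2n}\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda\frac{C_n(f)}n .$$

The likelihood case of Barron's theorem, his equation (48), bounds the expected squared Hellinger distance by a constant depending on $\lambda$ times the index of resolvability. Here that squared distance is the mean of $2(1-e^{-(f-f^*)^2/8})$, and $|f-f^*|\le2b$. Thus
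$$\text{risk}\le C_{\lambda,b}\min_{f\in\Gamma_n}\Big(\int(f-f^*)^2dP_X+\frac{C_n(f)}n\Big). \tag{2}$$

## 4. Upper and Lower Bounds on the Risk

Positive constants $c$ and $C$ may depend on $\lambda$, $b$ and the parameters of the class. They may change from line to line.

**Depth Theorem for Complexity Regularization:** *In the setting of Sections 2 and 3, the following upper bounds hold for every distribution of $X$.*

*(a) For the list $\Gamma_n^2$, $d\ge2$, and all $f^*\in H(r,d,B)$,*
$$\text{risk}\le C\,n^{-2r/(2r+d)} .$$

*(b) For the list $\Gamma_n^\infty$ and all $f^*$ in a composition class,*
$$\text{risk}\le C\,\phi_n .$$

*Now let $X$ be uniform, $d\ge2$, and $n$ large, and use the list $\Gamma_n^1$.*

*(c) For some $f^*\in H(r,d,B)$, depending on $n$,*
$$\text{risk}\ge c\Big(\frac{\log n}{n\log\log n}\Big)^{2r/(2r+d)} .$$

*(d) For some $f^*$ in the radial class, depending on $n$,*
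$$\text{risk}\ge c\,n^{-2r/(2r+d)} .$$

Parts (a) and (c) show that two is the least depth at which the criterion is rate-minimax on Hölder balls with $d\ge2$. No bound is imposed on the weights beyond their charge in (1). We do not know whether the $\log\log n$ in (c) can be removed, and we do not prove matching upper bounds for one layer. The proofs of (a) and (b) also apply to lists of clipped networks, but those of (c) and (d) do not.

The theorem rests on three approximation results. In the last two, $d\ge2$, distances are in $L^2([0,1]^d)$, and the weights need not lie on a grid.

**Proposition 1:** *Let $k$ be a sufficiently large power of two with $k\le q^2$. Every $g\in H(r,t,B)$ is within $Ck^{-r}$, uniformly on $[0,1]^t$, of a network with at most $Ck^t/\log k$ parameters. The parameters are multiples of $1/q$ bounded by $q^C$, and the outer weights are integers. The network has two layers if $t\ge2$, and four if $t=1$.*

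**Proposition 2:** *There is $c>0$ with the following property. Let $k$ be a large integer, $K=k^d$, $\ell\ge\log K$, and $M\log\ell\le cK$. Then some $f\in H(r,d,B)$ with $\sup|f|\le k^{-r}$ is at distance at least $ck^{-r}$ from every one-layer network with at most $M$ nodes and $\sum\log(1+|\alpha_i|)\le M\ell$.*

**Proposition 3:** *There is $c>0$ with the following property. For each large integer $D$, some $f$ in the radial class with $\sup|f|\le D^{-r}$ is at distance at least $cD^{-r}$ from every one-layer network whose number $M$ of nodes and outer weights satisfy*
$$M\log D+\sum_{i=1}^M\log(1+|\alpha_i|)\le cD^d. \tag{3}$$

## 5. Proof of the Depth Theorem

We first collect the classical facts needed for the lower bounds. For those bounds it suffices to work on the ball inscribed in the cube, which we rescale to the unit ball. This leaves the outer weights unchanged. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm under the uniform probability on the ball.

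For a unit vector $\omega$, the law $\nu$ of $\omega\cdot x$ has density proportional to $(1-u^2)^{(d-1)/2}$. Let $U_j$ be its orthonormal polynomials, let $N_j=\binom{j+d-1}{d-1}$, and let $E_\omega$ denote averaging over the sphere. Then $U_j(\omega\cdot x)$ is orthogonal to all polynomials in $x$ of degree less than $j$. Moreover, for homogeneous polynomials $Y$ of degree $j$,
$$\langle U_j(\omega\cdot x),U_j(\omega'\cdot x)\rangle=\frac{U_j(\omega\cdot\omega')}{U_j(1)},\qquad N_jE_{\omega'}\Big[Y(\omega')\frac{U_j(\omega\cdot\omega')}{U_j(1)}\Big]=Y(\omega); \tag{4}$$
see Petrushev (1998). On $[-1,1]$ we have (Szegő 1975, Section 7.32)
$$|U_j|\le C(j+1)^{d/2},\qquad U_j^2\,d\nu\le C(1-u^2)^{-1/2}du. \tag{5}$$

If a polynomial $Q$ of degree at most $D$ is bounded by one on $[-2,2]$, the Bernstein–Walsh inequality gives, for complex $z$,
$$|Q(z)|\le\exp\{CD\operatorname{dist}(z,[-1,1])\}. \tag{6}$$
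By Jackson's theorem (Cheney 1966, Chapter 4), if $G\in C^L[-1,1]$ and $L\le\mu/2$, some polynomial of degree less than $\mu$ approximates $G$ uniformly within
$$(\pi/\mu)^L\sup|G^{(L)}|. \tag{7}$$

Finally, $h$ is analytic and bounded on the region
$$|\operatorname{Im}z|\le|\operatorname{Re}z|+1. \tag{8}$$
Constant nodes are uniform limits of nonconstant ones. In Propositions 2 and 3 we may therefore write every node as $h(a(\omega\cdot x-\tau))$ with $a>0$.

### 5.1. PROOF OF THE THEOREM: REDUCTION TO APPROXIMATION

For (a), apply Proposition 1 with $k\asymp n^{1/(2r+d)}$. For large $n$ the network is bounded by $b$, and its complexity is $O(m\log n)=O(k^d)$. Now use (2).

For (b), approximate each coordinate of $g_i$ by a block from Proposition 1, with $k_i\asymp n^{1/(2r_i^*+t_i)}$. Place the blocks one after another. Section 5.2 shows that an affine function of a bounded variable can be reproduced, within any prescribed power of $1/q$, by an integer combination of $O(1)$ nodes. Add such nodes to every layer to carry the inputs and the values already computed. Before each block, insert a layer of $O(1)$ such nodes that rescales its arguments into the interior of the unit cube.

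The outputs of each block are integer combinations of nodes, so the weights of the composite network stay on the grid. There are $O(\sum k_i^{t_i}/\log n)$ of them, all polynomially bounded. Hölder continuity of the later maps bounds the total error by $C\sum k_i^{-r_i^*}$. Again (2) gives the result.

For the lower bounds we control the size of the selected network. Let $\mathcal L$ denote the log-likelihood, and suppose $\sup|f^*|\le\varepsilon$. By Markov's inequality and the summability of $e^{-C_n}$, with probability at least $3/4$,
$$\mathcal L(f)-\mathcal L(f^*)\le C_n(f)+\log4\quad\text{for all } f \text{ in the list}.$$
By Chebyshev's inequality, $\mathcal L(f^*)-\mathcal L(0)\le n\varepsilon^2+2$ with probability at least $3/4$. The zero network has complexity $O(\log n)$. Comparing its criterion value with that of $f_n$, and using $\lambda>1$, we get
$$C_n(f_n)\le C(n\varepsilon^2+\log n)\quad\text{with probability at least }1/2. \tag{9}$$

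For (c), take $k=\lceil A(n\log\log n/\log n)^{1/(2r+d)}\rceil$, $\varepsilon=k^{-r}$ and $\ell=\log n$. Let $M$ be the right side of (9) divided by $\log n$, rounded up. For a large constant $A$ we have $M\log\ell\le ck^d$. Let $f^*$ be the function from Proposition 2. On the event in (9), $f_n$ is one of the networks covered by that proposition, so the risk is at least $ck^{-2r}$.

For (d), take $D=\lceil An^{1/(2r+d)}\rceil$ and the function from Proposition 3. For large $A$, the event in (9) implies (3). The risk is therefore at least $cD^{-2r}$.

### 5.2. PROOF OF PROPOSITION 1: SEVERAL LAYERS

We use two devices. The first is multiplication by finite differences, as in Mhaskar (1996), arranged here to respect the grid.

**Lemma 1:** *Fix an odd integer $s$ and $U\ge1$. For each real $\beta$ there are integers $\gamma_j=O((1+|\beta|)q^s)$, $j\in\{0,\dots,2s\}^s$, such that $G(z;u)=\sum_j\gamma_jh(z+j\cdot u/q)$ satisfies, for all real $z$,*
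$$\Big|G(z;u)-\beta u_1\cdots u_s\frac{h^{(s)}(z)}{h^{(s)}(0)}\Big|\le C(1+|\beta|)q^{-s}\quad\text{if }\max|u_i|\le U, \tag{10}$$
$$|G(z;u)|\le C(1+|\beta|)q^s\min|u_i|\quad\text{for all }u. \tag{11}$$

Proof: Lagrange interpolation gives integers $a_0,\dots,a_{2s}$ and $\Delta>0$ with $\sum a_iP(i)=\Delta P'(0)$ for every polynomial $P$ of degree at most $2s$. Every derivative of $h$ is bounded, so Taylor's theorem gives
$$\sum_ja_{j_1}\cdots a_{j_s}h(z+j\cdot u/q)=\Delta^sq^{-s}u_1\cdots u_sh^{(s)}(z)+O(q^{-2s-1}).$$
Since $s$ is odd, $h^{(s)}(0)\ne0$. Multiplying by the integer nearest to $\beta q^s/(\Delta^sh^{(s)}(0))$ gives (10). Inequality (11) holds because $\sum a_i=0$ and $h$ is Lipschitz. ∎

The second device concerns *equality matrices*, whose entries have the form $1\{\rho(i)=\rho'(j)\}$. For square matrices the bound is known from Pudlák and Rödl (1994) and Avraham and Yehudayoff (2024). The grouping of rows goes back to Lupanov (1956).

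**Lemma 2:** *A zero-one matrix with $a$ rows and $a'$ columns is a sum of $O(a/\log(2a)+\sqrt a\log(2a'))$ equality matrices with labels in $\{-1,\dots,a\}$.*

Proof: For $a<4$, use one matrix per row. Otherwise let $l=\lfloor\frac12\log_2a\rfloor$ and $P=2^l$. Divide the rows into $R=\lceil a/l\rceil$ groups of size $l$, padding with zeros. Column $j$ shows a binary word $w_{gj}$ in group $g$.

Draw independent uniform words $\xi_g$. For each word $p$, let $n_{jp}$ count the groups with $w_{gj}=p\oplus\xi_g$. Then $E2^{n_{jp}}\le e^{R/P}$. So for some choice of the $\xi_g$, every $n_{jp}$ is at most $T=2R/P+\log_2(a'P)$.

For each word $p$ and each positive integer $v\le T$, define labels as follows. A row in group $g$ has label $g$ if its letter in $p\oplus\xi_g$ is one, and label $0$ otherwise. Column $j$ has as its label the $v$th group counted by $n_{jp}$, or $-1$ if there is none. Each pair $(g,j)$ is served by exactly one $(p,v)$, which reproduces $w_{gj}$. At most $PT$ matrices are used. ∎

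*The auxiliary nodes.* Write $k=2^J$ and fix an odd $s\ge2(t+r)+10$. Call a quantity *negligible* if it is $O(q^Ce^{-cq})$.

The *linear nodes* of a bounded variable $y$ are $h((jy+j')/q)$, for $0\le j\le2s$ and $0\le j'\le2s^2$. Apply (10) with $z=0$ and with $u=(y,1,\dots,1)$ or $(1,\dots,1)$. It follows that an integer combination of these nodes reproduces $\beta y+\beta'$ within $O((1+|\beta|+|\beta'|)q^{-s})$.

The *step nodes* of $y$ at resolution $k$ are $h(q(4ky-i))$, for $-4\le i\le4k+4$. Define
$$\chi_0(y)=\sum_{i=-1}^k\big[h(q(4ky-4i-1))-h(q(4ky-4i-3))\big],\qquad\chi_1=1-\chi_0 .$$
Both lie in $[0,1]$. For $e\in\{0,1\}$, call $y$ *$e$-settled* if $ky+e/2$ is at distance at least $1/8$ from the integers.

If $-1\le ky\le k+1$ and $y$ is not $e$-settled, then $\chi_e(y)$ is negligible. On the $e$-settled points of $[0,1]$, the node $h(q(4ky+2e-4i))$ equals $1\{ky+e/2\ge i\}$ up to a negligible error. On these points, any polynomially bounded integer function of $\lfloor ky+e/2\rfloor$ is therefore an integer combination of step nodes and a constant, up to a negligible error.

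*An expansion with bounded digits.* For a shift $v\in R^t$, let $I_j=\lfloor2^j(x+v)\rfloor$ and $y_j=2^j(x+v)-I_j$, coordinatewise. There are uniformly bounded integer arrays $a_{j\kappa}$ such that
$$\Big|g(x)-\sum_{j=0}^J2^{-jr}\sum_{|\kappa|\le r'}a_{j\kappa}(I_j)\,y_j^\kappa\Big|\le Ck^{-r}. \tag{12}$$
To see this, consider a cell of level $j$, and subtract the preceding partial sum from a Taylor polynomial of $g$. By induction the difference is a polynomial in $y_j$ of size $O(2^{-jr})$, so its coefficients are of that size. Round them to multiples of $2^{-jr}$. The new error consists only of the Taylor error and the rounding error, so the constants do not accumulate.

*The case $t\ge2$.* The first layer contains the linear and step nodes of each coordinate, and has width $O(k)$. For each $e\in\{0,1\}^t$, take (12) with $v=e/(2k)$ and give it weight $\prod_l\chi_{e_l}(x_l)$. The weights sum to one, so the weighted sum is within $Ck^{-r}$ of $g$.

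Fix values $i_3,\dots,i_t$ of the last $t-2$ coordinates of $I_j$. By Lemma 2, the remaining bounded integer matrix is a signed sum of $O(2^j/(j+1))$ equality matrices. The weighted sum therefore consists of
$$O\Big(\sum_{j\le J}\frac{2^{j(t-1)}}{j+1}\Big)=O\Big(\frac{k^{t-1}}{\log k}\Big)$$
terms of the form
$$\pm2^{-jr}\,1\{z=0\}\;y_j^\kappa\prod_l\chi_{e_l}(x_l),\qquad z=\rho(I_{j,1})-\rho'(I_{j,2})+(k+3)\sum_{l\ge3}1\{I_{j,l}\ne i_l\}. \tag{13}$$

Represent $z$, the coordinates of $y_j$, and the $\chi$'s by integer combinations of first-layer nodes and a constant. Implement (13) by $G(qz;u)$ with $\beta=\pm2^{-jr}$, where $u$ lists the factors of $y_j^\kappa$ and the $\chi$'s, padded with ones. This takes $O(1)$ second-layer nodes, with inner weights on the grid and integer outer weights.

If some $x_l$ is not $e_l$-settled, the term (13) is negligible, and so is its implementation by (11). Otherwise the represented value of $z$ is negligibly far from the correct integer, so $h^{(s)}(qz)/h^{(s)}(0)$ is negligibly far from the indicator. In that case (10) gives error $O(kq^{-s})$.

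The total implementation error is $O(k^tq^{-s})=O(k^{-r})$. The widths are $O(k)$ and $O(k^{t-1}/\log k)$, which gives the stated number of parameters.

*The case $t=1$.* Write $k=k_1k_2$, where $k_1=2^{J_1}$ and $J_1=\lfloor J/2\rfloor$. The first layer has the linear nodes of $x$ and its step nodes at resolution $k_1$. From them form the bounded variables
$$w_e=k_1x+e/2-\sum_{i=1}^{k_1}h(q(4k_1x+2e-4i)),\qquad e=0,1 .$$
When $x$ is $e$-settled, $w_e$ is the fractional part of $k_1x+e/2$ up to a negligible error, and that fractional part lies in $[1/8,7/8]$.

The second layer has only the linear nodes of $x,w_0,w_1$. The third has the linear nodes of $x$, its step nodes at resolution $k_1$, and the step nodes of $w_0,w_1$ at resolution $k_2$. The transmitted values have error $O(kq^{-s})$, which is too small to alter any integer part at a settled point.

For $e,e'\in\{0,1\}$, use the weight $\chi_e(x)\chi_{e'}(w_e)$, at the respective resolutions, and the shift $v=e/(2k_1)+e'/(2k)$. The weights sum to one, and a weight is negligible unless both variables are settled. When both are settled,
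$$I_J=k_2A+A',\qquad A=\lfloor k_1x+e/2\rfloor,\qquad A'=\lfloor k_2w_e+e'/2\rfloor\in\{0,\dots,k_2-1\}.$$
Each $I_j$ is then an integer function of $A$ plus an integer function of $A'$. The array $a_{j\kappa}(I_j)$ is a matrix with $2^{\max(j-J_1,0)}$ rows, determined by $A'$, and $k_1+1$ columns, indexed by $A$.

Summed over $j$, Lemma 2 gives $O(\sqrt k/\log k)$ terms, which the fourth layer implements as before. The four widths are $O(\sqrt k)$, $O(1)$, $O(\sqrt k)$ and $O(\sqrt k/\log k)$. This proves Proposition 1.

### 5.3. PROOF OF PROPOSITION 2: ONE LAYER, SMOOTH FUNCTIONS

For a subset $S$ of a finite-dimensional inner product space, let $\dim_s(S)$ be the dimension of the span of $\{x^{\otimes s}:x\in S\}$. We bound this dimension from below by a rank argument (see Alon 2009). We bound it from above by Lemmas 3 and 4, which follow the main argument. The saving over a parameter count comes from the fact that the order of the nodes does not matter.

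Place $K=k^d$ disjoint translates of a smooth bump of diameter $c/k$ and height $ck^{-r}$ in the ball. Their signed sums $f_\sigma$, $\sigma\in\{\pm1\}^K$, belong to the Hölder ball and have a common norm $\varepsilon\asymp k^{-r}$. By Hoeffding's inequality and greedy selection, there are $N\ge\frac12e^{K/8}$ sign vectors with $|\sigma\cdot\sigma'|\le K/2$ for distinct pairs.

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $D$. The $f_\sigma$ have Lipschitz constant $O(k\varepsilon)$. By the multivariate Jackson inequality, taking $D$ to be a large constant multiple of $k$ gives $\|f_\sigma-\Pi f_\sigma\|\le\varepsilon/50$.

Suppose each $f_\sigma$ is within $\varepsilon/50$ of a network of the stated kind. In such a network, at most $M/\ell$ nodes have $\log(1+|\alpha_i|)>\ell^2$. Apply Lemma 3 to those nodes with $L_2=M\ell+A\ell$, and to the others with $L_1=\ell^2+A\ell$. Since $M\le K$ and $\ell\ge\log K$, the resulting error $CMe^{-A\ell}$ is at most $\varepsilon/100$ for a large constant $A$.

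Thus each $f_\sigma$ is within $\varepsilon/20$ of the set $T$ of linear combinations of $M$ elements of $S_{L_1}$ and $\lfloor M/\ell\rfloor$ elements of $S_{L_2}$. After normalization, $T$ contains $N$ unit vectors whose pairwise inner products are at most $3/4$ in absolute value. The Gram matrix of their $K$th tensor powers has trace $N$, and its squared Frobenius norm is at most $N+N^2(3/4)^{2K}$. Therefore
$$\dim_K(T)\ge\frac{N}{1+N(3/4)^{2K}}\ge\tfrac14e^{K/8}.$$
Lemma 4, with $\Lambda_i=CL_i^5$, now gives
$$cK\le M\log L_1+(M/\ell)\log L_2\le CM\log\ell .$$
This contradicts the hypothesis of Proposition 2 when its constant is small enough. It remains to prove the two lemmas.

**Lemma 3:** *For $D\ge3$ and $L\ge\log D$, there is a set $S_L$ of polynomials of degree at most $D$ such that the projection of every node is within $Ce^{-L}$ of $S_L$, and*
$$\dim_s(S_L)\le CD^dL^5s^{d+1}\quad\text{for all }s\ge1 .$$

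Proof: For a univariate $g$, put $\hat g=(\int gU_jd\nu)_{j\le D}$. The map $g\mapsto\hat g$ is a contraction from $L^2(\nu)$, and $\Pi[g(\omega\cdot x)]=\sum_{j\le D}\hat g_jU_j(\omega\cdot x)$. Call the image of a polynomial map $R^2\to R^{D+1}$ of degree $O(L)$ a *patch*. We show that $O(DL^3)$ patches come within $Ce^{-L}$ of every $\hat g$ with $g(u)=h(a(u-\tau))$.

This suffices. Let $S_L$ consist of the sums $\sum c_jU_j(\omega\cdot x)$ with $c$ in a patch and $\omega$ on the sphere. For each patch, the $s$th tensor power is a polynomial of degree $O(sL)$ in two variables and of degree at most $sD$ on the sphere. Its values span a space of dimension $O((sL)^2(sD)^{d-1})$.

We use two kinds of patch. For the first, fix $(a_0,\tau_0)$. By (8), the function
$$(\rho,\zeta)\mapsto h((1+\rho)(a_0(u-\tau_0)+\zeta))$$
is analytic and bounded for complex $|\rho|,|\zeta|\le1/4$, uniformly in real $u$. Its Taylor polynomial of degree $O(L)$ gives a patch covering
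$$|a/a_0-1|\le1/8,\qquad|\tau-\tau_0|\le1/(8a_0). \tag{14}$$

For the second kind, let $V(\tau)$ be the coefficient vector of $1\{u>\tau\}$. Then $\hat g=EV(\tau+Z/a)$, where $Z$ is standard logistic and $P(|Z|>L)\le2e^{-L}$. Let $\delta(\tau)$ be the distance from $\tau$ to $\{-1,1\}$.

If $|\tau_0|<1$, then (5) and a rescaling of (6) show that $V$ extends analytically to $|z-\tau_0|\le\delta(\tau_0)/D$, with norm at most $CD^C$. If $|\tau_0|>1$, then $V$ is constant on the corresponding real interval. Replace $V$ by its Taylor polynomial of degree $O(L)$, and restrict the expectation to $|Z|\le L$. The result is a polynomial in $(\tau,1/a)$. This patch covers
$$|\tau-\tau_0|\le\delta(\tau_0)/(4D),\qquad a\ge4DL/\delta(\tau_0). \tag{15}$$

We now count patches. If $a<e^{-L}$, or if $|\tau|>3$ and $a|\tau|>2L$, then $g$ is within $e^{-L}$ of a constant, and the constants form one patch. The other pairs with $|\tau|>3$ need $O(L)$ values of $a_0$ in (14), each with $O(L)$ values of $\tau_0$.

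For $|\tau|\le3$ we may assume $\delta(\tau)\ge e^{-2L}$, because shifting $\tau$ by $e^{-2L}$ changes $g$ by $O(e^{-L})$ in $L^2(\nu)$. These $\tau$ are covered by $O(DL)$ intervals as in (15). On each interval, the slopes not covered by (15) need $O(L)$ values of $a_0$ in (14), each with $O(L)$ centers. The total is $O(DL^3)$. ∎

**Lemma 4:** *Suppose $\dim_s(S_i)\le\Lambda_iKs^{d+1}$ for all $s\ge1$, where $\Lambda_i\ge2$ and $i=1,2$. Let $T$ consist of the linear combinations of $M_1$ elements of $S_1$ and $M_2$ elements of $S_2$. Then*
$$\log\dim_K(T)\le K/16+C(M_1\log\Lambda_1+M_2\log\Lambda_2).$$

Proof: Work in the symmetric algebra. Choose a basis for the span of $\{x^s:x\in S_i\}$, and call its members letters of type $i$ and degree $s$. By the multinomial theorem, the $K$th power of an element of $T$ is a combination of products of letters. Each product has total degree $K$ and at most $M_i$ letters of type $i$.

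The letters commute, so we count multisets. For $0<y_i\le1/2$ and $z=e^{-1/32}$, their generating function bounds the count by
$$z^{-K}\prod_{i=1}^2y_i^{-M_i}\prod_{s\ge1}(1-y_iz^s)^{-\dim_s(S_i)} .$$
The logarithm of this is at most
$$\frac K{32}+\sum_iM_i\log\frac1{y_i}+2K\sum_iy_i\Lambda_i\sum_{s\ge1}s^{d+1}z^s .$$
Take $y_i=c/\Lambda_i$, with $c$ so small that the last term is at most $K/32$. ∎

### 5.4. PROOF OF PROPOSITION 3: ONE LAYER, RADIAL FUNCTIONS

We construct a test function that correlates with the target and is almost orthogonal to every node. It is built from squares of polynomials with prescribed zeros, a device familiar from lower bounds for numerical integration (Temlyakov 2018).

*The target.* Let $\mu=AD$, where $A\ge4$ is an even constant chosen below. By (4),
$$\psi_0(x)=N_\mu^{1/2}E_\omega U_\mu(\omega\cdot x)$$
has norm one. It is a radial polynomial of degree $\mu$, orthogonal to all polynomials of lower degree. Hence $\psi_0(x)=p(|x|^2)$, where $p$ is, up to sign, the orthonormal Jacobi polynomial of degree $\mu/2$ for the density $(d/2)v^{d/2-1}$ on $[0,1]$.

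Fix a smooth nonzero $\eta\ge0$ supported in $[1/4,3/4]$. By Darboux's formula (Szegő 1975, Theorem 8.21.8), $p$ is uniformly bounded on $[1/8,7/8]$, and the integral of $\eta p^2$ against this density has a positive limit. By Bernstein's inequality, $p^{(i)}=O(D^i)$ on the support of $\eta$ for each fixed $i$. So a small constant multiple $f$ of $D^{-r}\eta(|x|^2)\psi_0(x)$ lies in the radial class and satisfies
$$\sup|f|\le D^{-r},\qquad\langle f,\psi_0\rangle\ge c_1D^{-r}. \tag{16}$$

*A multiplier that vanishes at the nodes.* Let $F=\sum\alpha_ih(a_i(\omega_i\cdot x-\tau_i))$ satisfy (3). Let $\tau_i'$ be the point of $[-1,1]$ nearest to $\tau_i$, write $\tau_i'=2\cos\varphi_i$, and set
$$L_i=\lceil\log(1+|\alpha_i|)+(d+r+1)\log D\rceil .$$

Let $W$ be the space of functions of $(\omega,\varphi)$ spanned by products of a polynomial on the sphere and a trigonometric polynomial, both of degree at most $D$. Then $\dim W\asymp D^d$. Let $W_0$ be the subspace of functions that vanish to order $L_i$ in $\varphi$ at $(\omega_i,\pm\varphi_i)$ and at $(-\omega_i,\pi\pm\varphi_i)$, for every $i$. Its codimension is at most $4\sum L_i\le\delta\dim W$. Here $\delta$ can be made as small as we wish through the constant in (3).

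Take an orthonormal basis $(p_l)$ of $W_0$ under the uniform probability, and put $P=\sum p_l^2/\dim W$. For a basis of all of $W$, this expression is identically one, by rotation invariance. Thus $0\le P\le1$, and the mean of $1-P$ is at most $\delta$.

The function $P$ does not depend on the basis, so it inherits the symmetries of $W_0$. We may therefore write it as $P(\omega,u)$ with $u=2\cos\varphi\in[-2,2]$. It has degree at most $2D$ in each argument and satisfies $P(-\omega,-u)=P(\omega,u)$. Also, $P(\omega_i,\cdot)$ vanishes to order at least $L_i$ at $\tau_i'$.

*The test function.* Expand
$$P(\omega,u)U_\mu(u)=\sum_{|j-\mu|\le2D}Y_j(\omega)U_j(u).$$
Each $Y_j$ has degree at most $2D\le j$ and has the parity of $j$. On the sphere it therefore agrees with a homogeneous polynomial of degree $j$. Define
$$\psi(x)=N_\mu^{-1/2}\sum_jN_jE_\omega[Y_j(\omega)U_j(\omega\cdot x)].$$
The choice $P\equiv1$ would give $\psi_0$. By (4), for every $g\in L^2(\nu)$ and every $\omega$,
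$$\langle\psi,g(\omega\cdot x)\rangle=N_\mu^{-1/2}\int g(u)P(\omega,u)U_\mu(u)\,d\nu(u). \tag{17}$$

Since $N_j\le CN_\mu$ in the sum, (4), (5) and Hölder's inequality give
$$\begin{aligned}\|\psi-\psi_0\|^2&=\sum_j\frac{N_j}{N_\mu}E_\omega(Y_j-1\{j=\mu\})^2\\&\le CE_\omega\int_{-1}^1\frac{(1-P)^2}{\sqrt{1-u^2}}\,du\le C\delta^{1/3}.\end{aligned} \tag{18}$$

*The effect of one node.* Fix $i$, and drop this subscript. Put $Q=P(\omega,\cdot)$ and $G(u)=h(a(u-\tau))Q(u)$. We claim that, whatever the slope $a$,
$$\Big|\int GU_\mu\,d\nu\Big|\le e^{-L}. \tag{19}$$
If $L>2D$, then $Q=0$ and there is nothing to prove. Otherwise put $R=L/D$. For $u\in[-1,1]$ with $u\ne\tau'$, let $\rho=\min(|u-\tau'|/2,R)$.

Since $|u-\tau'|\le|u-\tau|$, (8) shows that $h(a(z-\tau))$ is analytic and bounded by an absolute constant on the disc $|z-u|\le\rho$. On the same disc,
$$|Q(z)|\le e^{CL}(\rho/R)^L .$$
When $\rho=R$, this follows directly from (6). When $\rho<R$, we have $|z-\tau'|\le3\rho$, and it follows from (6) and the Schwarz lemma on $|z-\tau'|\le3R$.

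Cauchy's estimate now gives
$$|G^{(L)}(u)|\le C\,L!\,e^{CL}R^{-L}\le(C_0D)^L,$$
where $C_0$ is an absolute constant. By continuity this also holds at $u=\tau'$. Choose $A\ge\pi eC_0$. By (7), $G$ is within $e^{-L}$ of a polynomial of degree less than $\mu$. That polynomial is orthogonal to $U_\mu$, which proves (19).

*Conclusion.* By (17), (19) and the choice of $L_i$,
$$|\langle F,\psi\rangle|\le\sum_i|\alpha_i|e^{-L_i}\le MD^{-d-r-1}\le D^{-r-1}.$$
Take $\delta$ small and $D$ large. Then (16) and (18) give $\|\psi\|\le2$ and $\langle f-F,\psi\rangle\ge c_1D^{-r}/2$. Hence $\|f-F\|\ge c_1D^{-r}/4$. This proves Proposition 3, and with it the Theorem.
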